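# Minimax rates for compositional models of arbitrary width with low-dimensional hidden representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional models whose components act on sets of low intrinsic dimension are motivated by wide neural networks, yet the known rates treat all widths as constants. We determine the minimax rate uniformly in the widths, up to logarithmic factors, for every depth, smoothness and intrinsic dimension. The rate is $n^{-2/(2+p_\ell)}$, where $p_\ell$ is given by an explicit recursion over the levels. It is attained by least squares over sparse ReLU networks whose size does not depend on the widths of the target. For the usual Hölder ball with smoothness above one, the rate of the hardest component survives at arbitrary width if its dimension is at least twice its smoothness. This threshold is sharp: below it, each additional level of the same kind makes the problem polynomially harder. If the relevant features may change with the input, as in softmax pooling, the difficulties of the levels accumulate, and in the deep limit one derivative is lost.

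## 1 Introduction

Two kinds of structure are known to protect neural network regression from the curse of dimensionality. The target may be a composition of functions with few arguments (Schmidt-Hieber, 2020; Kohler and Langer, 2021), or the covariates may lie on a set of low dimension (Nakada and Imaizumi, 2020; Jiao et al., 2023). Nagler and Langer (2026) merged the two. In their model, a component at level $i$ has smoothness $s_i$ and may have many arguments, provided these range over a set of Minkowski dimension $d_i$. They obtain the rate $n^{-2/(2+p^*)}$ up to a logarithm, where $p^*=\max_i d_i/s_i$ is the exponent of the hardest component.

The empirical motivation is that trained networks have hidden representations whose intrinsic dimension is orders of magnitude below their width (Ansuini et al., 2019). The existing bound does not reach this regime. It contains the largest width of the composition as a factor, and its constant is exponential in the number of arguments of a component. It therefore leaves open whether low intrinsic dimension can replace small width. This is not merely a question about constants, because every coordinate of a hidden layer is an unknown function, and there may be more coordinates than observations.

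Results that allow large widths address other situations. Barron (1993) and Yuan and Zhou (2016) treat norm-bounded sums of arbitrarily many features. Huang et al. (2026) allow the approximating network to be wide, but their exponents depend on the number of arguments of each target component. Wang et al. (2026) compress wide analytic networks to a size governed by the input dimension or a bottleneck dimension. The logarithm-free bounds of Nagler (2026) concern a single Hölder function on a cube.

This paper answers the question. Each level has a type $\kappa_i\in\{0,1\}$. Type 0 is the usual Hölder ball, in which each argument has a fixed share of influence. In type 1 the influential arguments may change with the input. Put $p_0=0$ and

$$
p_i=\max\left\{p_{i-1},\ \ \frac{d_i+\kappa_i\,p_{i-1}}{s_i},\ \ \frac{2d_i}{d_i+2-\min\{p_{i-1},d_i,2\}}\right\}. \tag{1}
$$

The contributions are the following.

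- **Approximation at arbitrary width.** Every model with $\ell$ levels is approximated to accuracy $\varepsilon$ in $L^2$ by a ReLU network with $\varepsilon^{-p_\ell}$ nonzero parameters, up to powers of $\log(1/\varepsilon)$. The bound depends neither on the widths nor on the input dimension (Theorem 4.3).
- **Matching lower bounds.** The exponent $p_\ell$ is optimal for every choice of parameters. The lower bound persists in a fixed input dimension if the model is preceded by a layer of smooth features (Proposition 4.4).
- **The minimax regression rate.** The rate is $n^{-2/(2+p_\ell)}$ up to logarithms, and empirical risk minimization attains it (Theorem 5.1).
- **A threshold for the hardest-component principle.** For type 0, we have $p_\ell=p^*$ whenever $p^*\ge2$, and the constant 2 is sharp. For type 1, the principle fails even above this threshold (Corollary 5.2).

## 2 Preliminaries

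**Definition 2.1 (Sparse networks).** The class $\mathcal F(W,L,B)$ consists of the feedforward ReLU networks with at most $W$ nonzero weights and biases, at most $L$ layers, and all parameters bounded by $B$ in absolute value.

With an unbounded number of arguments, it matters how the derivatives are aggregated in the Hölder norm. We treat both placements of the supremum.

**Definition 2.2 (Hölder classes).** Let $S$ be a finite set, $s>0$, $k=\lceil s\rceil-1$ and $\gamma=s-k$. The class $\mathcal H^0_s(C)$ consists of the $g\in C^k([-1,1]^S)$ with

$$
\sum_{|\alpha|\le k}\sup_y|\partial^\alpha g(y)|+\sum_{|\alpha|=k}\sup_{y\ne z}\frac{|\partial^\alpha g(y)-\partial^\alpha g(z)|}{\|y-z\|_\infty^\gamma}\le C .
$$

The larger class $\mathcal H^1_s(C)$ is defined by moving each supremum outside its sum. For $s\le1$ the two classes coincide, and **we then always use the label $\kappa=1$**.

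The class $\mathcal H^0_s$ is the Hölder ball of Schmidt-Hieber (2020). Nagler and Langer (2026) place the sums in the same way, with a different convention at integer $s$. This class contains smooth functions of a few weighted averages of the arguments. The class $\mathcal H^1_s$ also contains max pooling (for $s=1$) and rescaled softmax-type functions (Lemma B.3), with $C$ independent of $|S|$.

**Definition 2.3 (Intrinsic dimension).** A $t$-net of $Y$ is a subset of $Y$ that comes within $\|\cdot\|_\infty$-distance $t$ of every point of $Y$. Its least size is $\mathcal N(t,Y)$. We call $Y$ *$(d,C)$-dimensional* if $\mathcal N(t,Y)\le Ct^{-d}$ for all $t\in(0,1]$.

This is the quantitative form of a bound on the Minkowski dimension. The last definition gives the property that will be passed from level to level.

**Definition 2.4 (Approximability).** A function $f$ on $\mathcal M\subset[-1,1]^D$ is *$(p,c)$-approximable* if the following holds for all $\varepsilon,\delta\in(0,1]$, with $\lambda=2+\log(1/(\varepsilon\delta))$. There is a random network $\phi$, taking finitely many values in $\mathcal F(\lambda^c\varepsilon^{-p},\lambda^c,(\lambda/\varepsilon)^c)$, such that

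$$
\mathbb P(|\phi(x)-f(x)|>\varepsilon)\le\delta\qquad\text{for every }x\in\mathcal M .
$$

**Notation.** Unmarked norms are sup-norms. The letter $c$ and the constants in $\lesssim$ may depend on the number of levels, on $C$, and on the smoothness and intrinsic dimension parameters. They never depend on $D$, on $\mathcal M$, or on any number of arguments.

## 3 Approximation of a wide layer with low-dimensional input

### 3.1 Main result

The following theorem describes how one level changes the cost of approximation. No assumption is made on the dimension of $\mathcal M$.

**Theorem 3.1.** *Let $p\ge0$ and $d\ge1$, and let $h=(h_j)_{j\in S}$ be a finite family of $(p,c)$-approximable functions $\mathcal M\to[-1,1]$. Suppose that $h(\mathcal M)$ is $(d,C)$-dimensional and $g\in\mathcal H^\kappa_s(C)$. Then $g\circ h$ is $(q,c')$-approximable, where*

$$
q=\max\left\{p,\ \frac{d+\kappa p}{s},\ \frac{2d}{d+2-\min\{p,d,2\}}\right\}
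$$

*and $c'$ depends only on $p,c,d,s,C$.*

Approximating all features to accuracy $\varepsilon$ would cost $|S|\varepsilon^{-p}$ parameters. The theorem removes the factor $|S|$. The third term in $q$ is at most $\min\{d,2\}$, and it exceeds $p$ exactly when $p<\min\{d,2\}$.

### 3.2 Optimality

The terms $p$ and $d/s$ already occur at bounded width. Two further mechanisms explain the rest of the formula. We describe them informally here and prove them in Proposition 4.4. Suppose that a feature can take arbitrary values in $[-r,r]$ on $r^{-p}$ inputs.

*Routing.* Form $r^{-d}$ groups of $r^{-p}$ inputs, and let the $j$th feature vanish outside the $j$th group. The representation lies on $r^{-d}$ short segments through the origin, so it is $d$-dimensional. A type-1 function can read off the active feature with output amplitude about $r^s$. This gives $r^{-d-p}$ free values of size $r^s$, and hence the exponent $(d+p)/s$.

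*Averaging.* Any $r^{-d}$ points in $[-r,r]^S$ form a $d$-dimensional set. We can therefore use $T=r^{p-d}$ groups and let all features act on all groups, with varying signs. Their plain average can take arbitrary values of size $r/\sqrt T$ on $r^{-d}$ inputs. This gives the exponent $2d/(d+2-p)$, although the outer function is linear.

### 3.3 Outline and main tools for the proof of Theorem 3.1

We expand $g$ into differences of Taylor polynomials over nets of $h(\mathcal M)$ at dyadic scales. Each difference is an expectation over a random monomial with at most $k$ arguments. We estimate it from many monomials evaluated on coarse feature approximations and few evaluated on fine ones. The sampling error at each point of a fine net $Z$ is stored as a bias and subtracted.

It remains to decide which point of $Z$ is relevant for a given input. Reading all features is too expensive, so we read each sampled feature only to the accuracy at which it was sampled. This does not identify the nearest net point. We show, however, that *every* net point compatible with these readings gives an accurate answer. The next result lets a network choose among such points at nearly linear cost.

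**Proposition 3.2 (Selection network).** *Let $Z$ be a family of $m$ points in $[-1,1]^J$, let $\eta_j\in(0,1]$ and $B\ge1$, and put $b=\lceil\log_2(m+1)\rceil$ and $\Lambda=24b^2+1$. Call $z\in Z$ compatible with $y$ if $|z_j-y_j|\le\Lambda\eta_j$ for all $j\in J$. There are a set $J'\subset J$ with $|J'|\le2m$ and a network*

$$
\Psi\in\mathcal F\big(O(mb),\,O(b),\,O(B/\min_j\eta_j)\big)
$$

*with the following property. Suppose that*

- *some $z^*\in Z$ satisfies $|z_j^*-y_j|\le\eta_j$ for all $j\in J$;*
- *the inputs $(u_j)_{j\in J'}$ and $(v_z)_{z\in Z}$ satisfy $|u_j-y_j|\le\eta_j$ and $|v_z|\le B$.*

*Then $\Psi(u,v)$ lies between the smallest and the largest $v_z$ with $z$ compatible with $y$.*

*Relation to earlier proof strategies.* The compositional bounds cited above approximate every component and propagate the errors. Here most components are never approximated. Sampling from a convex combination is Maurey's method, as used by Barron (1993) and refined by Makovoz (1996). The exponent $2d/(d+2)$ and the critical value 2 are familiar from the entropy of convex hulls (Ball and Pajor, 1990; Carl et al., 1999). The use of several accuracies follows multilevel Monte Carlo (Giles, 2008) and precision sampling (Andoni et al., 2011). The tree behind Proposition 3.2 adapts Indyk's (2001) data structure for nearest neighbors in $\ell_\infty$.

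## 4 Compositional models of arbitrary width

Fix $\ell\in\mathbb N$, $C\ge1$ and triples $(d_i,s_i,\kappa_i)\in\mathbb N\times(0,\infty)\times\{0,1\}$, with $\kappa_i=1$ if $s_i\le1$.

**Definition 4.1 (Compositional models).** Let $\mathcal G_0(\mathcal M)$ be the set of coordinate functions on $\mathcal M\subset[-1,1]^D$. For $i\ge1$, let $\mathcal G_i(\mathcal M)$ consist of all functions $g\circ h:\mathcal M\to[-1,1]$ such that

- **(C)** $h=(h_j)_{j\in S}$ is a finite family in $\mathcal G_{i-1}(\mathcal M)$, of any size;
- **(S)** $g\in\mathcal H^{\kappa_i}_{s_i}(C)$;
- **(M)** $h(\mathcal M)$ is $(d_i,C)$-dimensional.

For type 0, these are the three conditions of Nagler and Langer (2026), with a uniform constant in (M) and no restriction on the widths. Different components may read different features, so the dimensions $d_i$ need not be monotone.

**Example 4.2 (Pooling after removal of local noise).** Let the input consist of many patches, each with $d_1$ coordinates and its own nuisance variables. Suppose that a smooth feature of each patch is free of the nuisance and equals a 1-Lipschitz function of a common latent vector in $[0,1]^{d_2}$. The dimension of $\mathcal M$ may grow with the number of patches, but the joint range of the features is $d_2$-dimensional. Pooling the features with any $g\in\mathcal H^{\kappa_2}_{s_2}(C)$ bounded by 1 gives a two-level model.

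**Theorem 4.3.** *Let $f\in\mathcal G_\ell(\mathcal M)$ and $\varepsilon\in(0,1]$, and define $p_\ell$ by (1).*

1. *Put $\lambda=2+\log(1/\varepsilon)$. For every probability measure $P$ on $\mathcal M$, some $[-1,1]$-valued $\phi\in\mathcal F(\lambda^c\varepsilon^{-p_\ell},\lambda^c,(\lambda/\varepsilon)^c)$ satisfies $\|\phi-f\|_{L^2(P)}\le\varepsilon$.*
2. *Put $\lambda=2+\log(D/\varepsilon)$. Some $\phi\in\mathcal F(D\lambda^c\varepsilon^{-p_\ell},\lambda^c,(\lambda/\varepsilon)^c)$ satisfies $\sup_{\mathcal M}|\phi-f|\le\varepsilon$.*

| Reference | Measure of dimension | Widths of the target | Exponent |
|---|---|---|---|
| Schmidt-Hieber (2020); Kohler and Langer (2021) | number of arguments $t_i$ | fixed | $\max_i t_i/s_i$ |
| Nakada and Imaizumi (2020) | intrinsic, input only | one level, $D$ fixed | $d/s$ |
| Nagler and Langer (2026) | intrinsic, every level | fixed | $\max_i d_i/s_i$ |
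| This paper | intrinsic, every level | arbitrary | $p_\ell$ |

*Table 1: An exponent $p$ corresponds to the rate $n^{-2/(2+p)}$. Earlier results are shown for $s_i\ge1$.*

The lower bounds follow from an interpolation property.

**Proposition 4.4.** *Let $C$ be sufficiently large. For every $m\ge2$, there is a set $\mathcal M$ of $m$ points in $[-1,1]^D$, with $D\le m^c$, such that $\mathcal G_\ell(\mathcal M)$ contains every function on $\mathcal M$ bounded by $m^{-1/p_\ell}(2+\log m)^{-c}$.*

*Given $s_0>1$, the set $\mathcal M$ can moreover be taken to be the image of a subset of $[-1,1]^{D_0}$ under features $\chi_j(A_jx)$. Here $\chi_j\in\mathcal H^0_{s_0}(C)$, each $A_j$ has at most $\ell$ rows of $\ell_1$-norm at most one, and $D_0$ does not depend on $m$. The constants may then depend on $s_0$.*

The second part adds two levels whose ratios of dimension to smoothness are arbitrarily small. The lower bound is thus caused by the hidden widths and does not require a growing input dimension.

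The proposition also shows that the network size in Theorem 4.3(1) is optimal up to logarithms. Take $P$ uniform on $\mathcal M$, and choose $m$ as large as possible subject to the amplitude being at least $6\varepsilon$. By Lemma C.4, the model contains $2^{m/8}$ functions at mutual $L^2(P)$-distance greater than $4\varepsilon$. If $\mathcal F(W,L,B)$ approximates each of them to accuracy $\varepsilon$, then Lemma C.2 gives, for small $\varepsilon$,

$$
WL\log(2WLB/\varepsilon)\gtrsim\varepsilon^{-p_\ell}\log^{-c}(1/\varepsilon).
$$

## 5 Application to nonparametric regression

Let $Y_i=f_0(X_i)+\xi_i$ for $i=1,\dots,n$, where $n\ge2$ and the variables $X_i\sim P$ and $\xi_i\sim N(0,1)$ are all independent.

**Theorem 5.1.**

1. *Suppose $\log(2D)\le n$. Let $\mathcal F_n$ be the class in Theorem 4.3(1) with $\varepsilon=(\log(2D)/n)^{1/(2+p_\ell)}$ and outputs clipped to $[-1,1]$. For all $\mathcal M\subset[-1,1]^D$, all $P$ on $\mathcal M$ and all $f_0\in\mathcal G_\ell(\mathcal M)$, a least squares estimator $\hat f$ over $\mathcal F_n$ satisfies*
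$$
\mathbb E\|\hat f-f_0\|^2_{L^2(P)}\lesssim\Big(\frac{\log(2D)}{n}\Big)^{2/(2+p_\ell)}(\log n)^c .
$$
2. *If $C$ is sufficiently large, then for every $n$ there are $D\le n^c$, $\mathcal M$ and $P$ such that*
$$
\inf_{\hat f}\sup_{f_0\in\mathcal G_\ell(\mathcal M)}\mathbb E\|\hat f-f_0\|^2_{L^2(P)}\gtrsim n^{-2/(2+p_\ell)}(\log n)^{-c}.
$$
*The infimum is over all estimators, including those that know $P$.*

*Proof.* By Lemma C.2, $\log\mathcal N(1/n,\mathcal F_n)\lesssim\varepsilon^{-p_\ell}\log(2D)(\log n)^c=n\varepsilon^2(\log n)^c$. Part 1 now follows from Lemma C.3 and Theorem 4.3(1).

For part 2, apply Proposition 4.4 with $m=\lceil n^{p_\ell/(2+p_\ell)}\rceil$, and let $P$ be uniform. Consider all functions with values $\pm a$, where $a=\frac12m^{-1/p_\ell}(2+\log m)^{-c}$. Two such functions that differ at one point give sample distributions with Kullback–Leibler divergence $2na^2/m\le1/2$. Each wrongly estimated sign contributes at least $a^2/m$ to the loss. By Lemma C.4, the minimax risk is at least $a^2/4$. ∎

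**Corollary 5.2.** *Let $p^*=\max_id_i/s_i$.*

1. *If all levels have type 0, then $p^*\le p_\ell\le\max\{p^*,2\}$. In particular, $p_\ell=p^*$ whenever $p^*\ge2$.*
2. *If all levels have parameters $(d,s,0)$ with $d<2s$, then $p_\ell$ increases strictly with $\ell$ and converges to $\min\{d,2\}$. In particular, $p_\ell>p^*$ for all $\ell\ge2$.*
3. *If all levels have parameters $(d,s,1)$ with $d\ge2s$, then $p_\ell=d(s^{-1}+\dots+s^{-\ell})$. This equals $\ell d$ for $s=1$ and tends to $d/(s-1)$ for $s>1$.*

*Proof.* The third term in (1) is at most 2, which gives parts 1 and 3. In part 2 we have $s>1$, so $d/s\le p_1<\min\{d,2\}$. The map $p\mapsto2d/(d+2-p)$ preserves the interval $[0,\min\{d,2\})$ and increases $p$ by $(2-p)(d-p)/(d+2-p)$. Its iterates therefore increase to the endpoint. ∎

For example, take type 0 with $d=s=2$. One level has the classical rate $n^{-2/3}$ at every width, while $\ell$ levels have $p_\ell=2\ell/(\ell+1)$ and the rate $n^{-(\ell+1)/(2\ell+1)}$. The order of the levels also matters. For type 1, the pair $(d,s)=(8,2)$ followed by $(4,2)$ has exponent 4, while the reverse order has exponent 5.

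## 6 Discussion

Low intrinsic dimension replaces small width when each feature has a fixed share of influence and the hardest component satisfies $d\ge2s$. In that case the rate of Nagler and Langer (2026) holds, up to logarithms, even with far more hidden features than observations. Otherwise, averaging and routing can make a composition polynomially harder than each of its parts. This is relevant for extensions to attention or mixture-of-experts models, where the influential features depend on the input.

The results have three limitations. The logarithmic factors are not optimized, and their powers grow with $\ell$. The estimator uses sparse networks, and we do not treat fully connected classes or the cost of optimization. Finally, the lower bound is a worst case over designs and uses finite designs that depend on $n$. Faster rates may be possible under further regularity of $P$.

## Appendix A. Proofs of the main results

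The *size* of a network is its number of nonzero parameters. Clipping, and the maximum or minimum of two numbers, have constant size. Sizes add, up to a constant factor, under composition and parallelization. Carrying a value through $L$ layers by $u=(u)_+-(-u)_+$ costs $O(L)$ parameters.

### A.1 Proof of Theorem 3.1

Assume $\varepsilon\le1/2$, put $\lambda=2+\log(1/(\varepsilon\delta))$ and $Y=h(\mathcal M)$, and write $A\preceq A'$ for $A\le\lambda^{O(1)}A'$. It suffices to obtain error $\preceq\varepsilon$, size $\preceq\varepsilon^{-q}$, depth $\preceq1$ and magnitudes $(\lambda/\varepsilon)^{O(1)}$. The theorem then follows on dividing $\varepsilon$ by a power of $\lambda$.

Let $h_j^\eta$ be a random approximation of $h_j$ with accuracy $\eta$ and failure probability $\delta'$. These networks are drawn independently of the samples introduced below. We will use $\preceq\varepsilon^{-q}$ of them. We can thus choose $\delta'$ with $\log(1/\delta')\lesssim\lambda$ so that, at any fixed $x$, all networks used are accurate with probability at least $1-\delta/2$. Each has size $\preceq\eta^{-p}$ and depth $\preceq1$.

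**The case $s\le1$.** Let $\tau=\varepsilon^{1/s}$, and let $Z$ be a minimal $\tau$-net of $Y$. Apply Proposition 3.2 with $J=S$, $\eta_j=\tau$, $u_j=h^\tau_j(x)$ and $v_z=g(z)$. The error is at most $C(\Lambda\tau)^s\preceq\varepsilon$. At most $2|Z|$ features are read, so the size is $\preceq\tau^{-d-p}=\varepsilon^{-q}$.

From now on $s>1$.

**Step 1: Scales and sample sizes.** Put

$$
r=\varepsilon^{\min\{1,q/d\}},\qquad\tau=\varepsilon^{q/(d+p)}.
$$

Since $(d+\kappa p)/s\le q\le d+p$, we have $\varepsilon\le r\le\tau$ and $r\le\varepsilon^{1/s}$. If $\kappa=1$, then also $\tau\le\varepsilon^{1/s}$.

We use the *scales* $R\in\{1,\frac12,\dots,\rho\}$, where $\varepsilon^{1/s}/2<\rho\le\varepsilon^{1/s}$, and the *accuracies* $\eta\in\{2^ir:i\in\mathbb Z\}\cap[\varepsilon,\tau]$. There are $O(\lambda)$ of each. Call $(R,\eta)$ *active* if $\nu:=R^{s-1}\eta/\varepsilon\ge1$. For an active pair, set

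$$
T_{R,\eta}=\begin{cases}\lceil\nu^2\rceil,&\eta\le r,\\ \lceil\nu\rceil,&\eta>r.\end{cases}
$$

We claim that

$$
R^{-\kappa d}\,T_{R,\eta}\,\eta^{-p}\lesssim\varepsilon^{-q},\qquad\text{and}\qquad R^{-d}\,T_{R,\eta}\lesssim\varepsilon^{-q}\ \text{ if }\eta\le r. \tag{2}
$$

Write $R=\varepsilon^a$ and $\eta=\varepsilon^b$, and drop the ceilings. For fixed $b$, the exponents of $1/\varepsilon$ in (2) are affine in $a\in[0,(1-b)/(s-1)]$. It is enough to check the two endpoints.

At $a=(1-b)/(s-1)$ we have $\nu=1$. For $\kappa=0$, the first exponent is $pb\le p$. For $\kappa=1$, it is affine in $b\in[1/s,1]$, with endpoint values $(d+p)/s$ and $p$. The second exponent is $da\le d/s$, because $\eta\le r$ implies $b\ge1/s$.

At $a=0$, the second bound follows from the first, for which there are two cases.

- If $\eta\le r$, the exponent is $2(1-b)+pb$. It is at most $p$ when $p\ge2$ or $q\ge d$. Otherwise $p<\min\{d,2\}$ and $b\ge q/d$. The exponent is then at most $2-(2-p)q/d$, which is at most $q$ because $q\ge2d/(d+2-p)$.
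- If $\eta>r$, the exponent is $1-b+pb$, with $b\ge q/(d+p)$. It is at most $p$ when $p\ge1$. For $p<1$, it is at most $q$ provided $q\ge(d+p)/(d+1)$. This follows from $q\ge2d/(d+2-p)$ and $(d+p)(d+2-p)\le(d+1)^2\le2d(d+1)$.

This proves (2).

**Step 2: Multiscale expansion.** Let $Z$ be a minimal $r$-net of $Y$, so that $|Z|\lesssim\varepsilon^{-q}$. Let $\Lambda\preceq1$ be the constant of Proposition 3.2 for $Z$. Lemma B.2 gives a set $J_0\subset S$ with $|J_0|\lesssim\tau^{-d}$ and a number $\Lambda_1$ with $\Lambda+1\le\Lambda_1\preceq1$ such that

$$
y,z\in Y,\quad\max_{j\in J_0}|y_j-z_j|\le\Lambda\tau\quad\Longrightarrow\quad\|y-z\|\le\Lambda_1\tau. \tag{3}
$$

Take a minimal $R$-net $Z_R$ of $Y$ at each scale, and regard these nets as disjoint. Link each $z\in Z$ to a point of $Z_\rho$ within distance $\rho$. For $R<1$, link each $\zeta\in Z_R$ to a parent $\zeta'\in Z_{2R}$ within distance $2R$. Then $z$ has one *ancestor* $\zeta$ at each scale $R$, and $\|z-\zeta\|\le2R$.

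Let $P_\zeta$ be the Taylor polynomial of $g$ of degree $k$ at $\zeta$, and put $P_{\zeta'}=0$ when $R=1$. Write

$$
P_\zeta(u)-P_{\zeta'}(u)=R^s\sum_{|\alpha|\le k}A_{\zeta,\alpha}\Big(\frac{u-\zeta}{R}\Big)^\alpha,\qquad A_{\zeta,\alpha}=\frac{R^{|\alpha|-s}}{\alpha!}\,\partial^\alpha(g-P_{\zeta'})(\zeta).
$$

For $R<1$, Taylor's formula with integral remainder gives

$$
|A_{\zeta,\alpha}|\lesssim R^{-\gamma}\sum_{\beta\ge\alpha,\ |\beta|=k}\mathbb E\big|\partial^\beta g(\zeta'+U(\zeta-\zeta'))-\partial^\beta g(\zeta')\big|,
$$

where the law of $U\in[0,1]$ depends only on $k-|\alpha|$. Each $\beta$ dominates at most $2^k$ indices $\alpha$. Hence $\sum_\alpha|A_{\zeta,\alpha}|\lesssim1$, and for $\kappa=0$ even $\sum_\alpha\max_\zeta|A_{\zeta,\alpha}|\lesssim1$. The scale $R=1$ is covered directly by Definition 2.2.

We can therefore choose probability distributions $w_\zeta$ on the multi-indices with $|A_{\zeta,\alpha}|\lesssim w_\zeta(\alpha)$. For $\kappa=0$ we choose a single distribution $w$ for all $\zeta$, which also satisfies $\|\partial_jg\|_\infty\lesssim w(e_j)$ for every $j$.

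Let $\operatorname{clip}$ denote the projection onto $[-2\Lambda_1-2,\,2\Lambda_1+2]$. For $w_\zeta(\alpha)>0$, define

$$
F_{\zeta,\alpha}(u)=R^s\frac{A_{\zeta,\alpha}}{w_\zeta(\alpha)}\prod_j\operatorname{clip}\Big(\frac{u_j-\zeta_j}{R}\Big)^{\alpha_j},\qquad F_\zeta=\mathbb E_{\alpha\sim w_\zeta}F_{\zeta,\alpha}.
$$

Write $\|u\|_\alpha=\max\{|u_j|:\alpha_j>0\}$, with value 0 for $\alpha=0$. Then

$$
|F_{\zeta,\alpha}(u)|\preceq1,\qquad|F_{\zeta,\alpha}(u)-F_{\zeta,\alpha}(u')|\preceq R^{s-1}\|u-u'\|_\alpha. \tag{4}
$$

Let $G_z$ be the sum of $F_\zeta$ over the ancestors of $z$. If $\|u-z\|\le\Lambda_1\varepsilon^{1/s}$, no clipping occurs, and the sum telescopes to the Taylor polynomial at scale $\rho$. Thus

$$
|g(u)-G_z(u)|\preceq\varepsilon\qquad\text{if }u\in[-1,1]^S\text{ and }\|u-z\|\le\Lambda_1\varepsilon^{1/s}. \tag{5}
$$

**Step 3: The network.** For every active $(R,\eta)$ and every $\zeta\in Z_R$, draw $T_{R,\eta}$ independent multi-indices from $w_\zeta$. If $\kappa=0$, use the same sample for all $\zeta\in Z_R$. Denote the sample average by $\hat{\mathbb E}_{\zeta,\eta}$. When $(R,r)$ is active, set

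$$
H_\zeta(x)=\hat{\mathbb E}_{\zeta,r}F_{\zeta,\alpha}(h^r(x))+\sum_{\substack{\eta<r\\(R,\eta)\text{ active}}}\hat{\mathbb E}_{\zeta,\eta}\big[F_{\zeta,\alpha}(h^\eta(x))-F_{\zeta,\alpha}(h^{2\eta}(x))\big].
$$

For $z\in Z$, define the candidate output

$$
v_z(x)=G_z(z)+\sum_\zeta\big[H_\zeta(x)-\hat{\mathbb E}_{\zeta,r}F_{\zeta,\alpha}(z)\big], \tag{6}
$$

where the sum runs over the ancestors of $z$ for which $(R,r)$ is active.

Assign the accuracy $\tau$ to each $j\in J_0$. For each $\eta\ge r$, assign the accuracy $\eta$ to every $j$ that occurs in a multi-index sampled at accuracy $\eta$. Let $J$ be the set of indices that receive an accuracy, and let $\eta_j\ge r$ be the smallest accuracy that $j$ receives. The output $\phi(x)$ is that of Proposition 3.2, applied to the coordinates $J$ of the points of $Z$, with inputs $u_j=h_j^{\eta_j}(x)$ and $v_z(x)$.

We now count parameters.

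- The features in $J_0$ cost $\preceq\tau^{-d-p}=\varepsilon^{-q}$.
- Each multi-index involves at most $k$ features, so the sampled features cost $\preceq\varepsilon^{-q}$ by the first bound in (2).
- By Lemma C.1, each $F_{\zeta,\alpha}$ can be implemented to accuracy $\varepsilon$ with size $\preceq1$. All $H_\zeta$ together cost $\preceq\varepsilon^{-q}$ by the second bound in (2).
- Each $v_z$ needs one bias and $O(\lambda)$ weights. The selection network has size $\preceq|Z|$.

The depth is $\preceq1$ and all magnitudes are $(\lambda/\varepsilon)^{O(1)}$. By (4), we may take $B\preceq1$ in Proposition 3.2. The approximate multiplications change each $v_z$ by $\preceq\varepsilon$, so it suffices to analyze the exact expression (6).

**Step 4: A good event.** Fix $x$, put $y=h(x)$, and condition on the feature networks. For every $j\in S$, let $y_j^\eta$ be the projection of $h_j^\eta(x)$ onto $[y_j-\eta,y_j+\eta]$. Let $\Pi_z$ be the coordinatewise projection onto the cube of radius $(\Lambda+1)r$ around $z$.

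With probability at least $1-\delta/2$, the following statements hold for every $z\in Z$, every ancestor $\zeta\in Z_R$ of $z$, and every active $(R,\eta)$.

- **(a)** If $\eta\ge r$ and the sample for $(\zeta,\eta)$ misses the set $\{\alpha:\|y-z\|_\alpha>\Lambda\eta\}$, then this set has $w_\zeta$-measure $\preceq1/T_{R,\eta}$.
- **(b)** If $\eta\le r$, then $|\hat{\mathbb E}_{\zeta,\eta}\xi-\mathbb E_{w_\zeta}\xi|\preceq\varepsilon$, where
$$
\xi(\alpha)=\begin{cases}F_{\zeta,\alpha}(\Pi_zy^r)-F_{\zeta,\alpha}(z),&\eta=r,\\ F_{\zeta,\alpha}(y^\eta)-F_{\zeta,\alpha}(y^{2\eta}),&\eta<r.\end{cases}
$$

For (a), note that $T$ draws miss a set of measure $\mu$ with probability at most $e^{-\mu T}$. For (b), we have $|\xi|\preceq R^{s-1}\eta=\nu\varepsilon$ by (4), while $T_{R,\eta}\ge\nu^2$, so Hoeffding's inequality applies. A union bound over the $\preceq\varepsilon^{-q}$ triples $(z,\zeta,\eta)$ gives the claim.

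Together with the choice of $\delta'$, this shows that with probability at least $1-\delta$, both statements hold and $h_j^\eta(x)=y_j^\eta$ for every feature network used. We work on this event.

**Step 5: Every compatible point is accurate.** Since $Z$ is an $r$-net and $\eta_j\ge r$, the hypotheses of Proposition 3.2 hold. It remains to prove that $|v_z(x)-g(y)|\preceq\varepsilon$ for every $z$ compatible with $y$.

Fix such a $z$ and an ancestor $\zeta\in Z_R$. By (3), $\|y-z\|\le\Lambda_1\tau$. Hence

$$
(\|y-z\|_\alpha-\Lambda r)_+\le2\Lambda_1\sum_{r\le\eta\le\tau}\eta\,\mathbf 1\{\|y-z\|_\alpha>\Lambda\eta\}.
$$

By compatibility, no multi-index sampled at an accuracy $\eta\ge r$ has $\|y-z\|_\alpha>\Lambda\eta$. By (a), the corresponding indicator has expectation $\preceq\varepsilon/(R^{s-1}\eta)$. For inactive pairs, this bound holds trivially. Summing over $\eta$ gives

$$
R^{s-1}\,\mathbb E_{w_\zeta}(\|y-z\|_\alpha-\Lambda r)_+\preceq\varepsilon. \tag{7}
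$$

*Comparison of $v_z(x)$ with $G_z(y)$.* If $(R,r)$ is inactive, then $R^{s-1}r<\varepsilon$, and (4) and (7) give $|F_\zeta(y)-F_\zeta(z)|\preceq\varepsilon$.

Suppose that $(R,r)$ is active. For every $\alpha$,

$$
\|y^r-\Pi_zy^r\|_\alpha\le(\|y-z\|_\alpha-\Lambda r)_+ .
$$

The right side vanishes on the sample for $(\zeta,r)$, so the first average in $H_\zeta(x)$ is unchanged when $y^r$ is replaced by $\Pi_zy^r$. Also, $|F_\zeta(y^r)-F_\zeta(\Pi_zy^r)|\preceq\varepsilon$ by (4) and (7).

Let $\eta_0$ be the smallest active accuracy at scale $R$. By (b) and telescoping, the bracket in (6) is within $\preceq\varepsilon$ of $F_\zeta(y^{\eta_0})-F_\zeta(z)$. Since $R^{s-1}\eta_0<2\varepsilon$, it is also within $\preceq\varepsilon$ of $F_\zeta(y)-F_\zeta(z)$. Summing over all ancestors yields $|v_z(x)-G_z(y)|\preceq\varepsilon$.

*Comparison of $G_z(y)$ with $g(y)$.* If $\kappa=1$, then $\tau\le\varepsilon^{1/s}$ and (5) applies at $y$. If $\kappa=0$, then (5) applies at $y'=\Pi_zy$. In this case, (4) and (7) give $|G_z(y)-G_z(y')|\preceq\varepsilon$. Moreover, by (7) with $R=1$,

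$$
|g(y)-g(y')|\le\sum_j\|\partial_jg\|_\infty|y_j-y_j'|\lesssim\mathbb E_w\|y-y'\|_\alpha\preceq\varepsilon.
$$

In both cases $|G_z(y)-g(y)|\preceq\varepsilon$, which completes the proof. ∎

### A.2 Proof of Proposition 3.2

Divide coordinate $j$ by $4\eta_j$ and apply Lemma B.1. Let $J'$ be the set of queried coordinates. At a node labelled $(j,\theta)$, give the left edge the penalty $(u_j/(4\eta_j)-\theta)_+$ and the right edge the penalty $(\theta-u_j/(4\eta_j))_+$. For each leaf $o$, let $V_o$ be the total penalty on its path, and choose a point $z(o)$ stored at $o$. Define

$$
\Psi(u,v)=\max_o\{v_{z(o)}-4BV_o\}.
$$

Some leaf has $V_o=0$, so $\Psi\ge-B$. Hence a leaf with $V_o>1/2$ cannot attain the maximum.

In the rescaled coordinates, $u$ and $z^*$ differ by at most $1/2$ on $J'$. Thus $z^*$ is stored at every leaf with $V_o\le1/2$. For such a leaf, $|z(o)_j-z_j^*|\le24b^2\eta_j$ for all $j\in J$, so $z(o)$ is compatible with $y$. A maximizing leaf now gives the upper bound on $\Psi$, and a leaf with $V_o=0$ gives the lower bound.

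The tree has at most $4m$ nodes. To compute all path sums, store at each node the total penalty of the $2^i$ edges above it. One addition per node passes from $i$ to $i+1$, so $O(b)$ layers of size $O(m)$ suffice. The maximum takes $O(b)$ further layers of size $O(m)$. ∎

### A.3 Proof of Theorem 4.3

Coordinate functions are $(0,c)$-approximable. By Theorem 3.1 and induction, every $f\in\mathcal G_\ell(\mathcal M)$ is $(p_\ell,c)$-approximable.

For part 1, use accuracy $\varepsilon/2$ and $\delta=\varepsilon^2/8$, and clip the output to $[-1,1]$. Then $\mathbb E\|\phi-f\|^2_{L^2(P)}\le\varepsilon^2$, so some realization suffices.

For part 2, use accuracy $\varepsilon/3$ and $\delta=1/4$. Every realization is Lipschitz with constant at most $\exp(\lambda^c)$. The function $f$ is Hölder continuous on $\mathcal M$, with constants independent of the widths. Hence there is a net of $\mathcal M$ with at most $\exp(D\lambda^{c})$ points, for a larger $c$, such that moving to a nearest net point changes $f$ and every realization by at most $\varepsilon/3$.

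Take the median of an odd number $m\asymp D\lambda^{c}$ of independent realizations. By Hoeffding's inequality and a union bound, it is $\varepsilon/3$-accurate on the whole net with positive probability. The median is 1-Lipschitz in the sup-norm, so the error on $\mathcal M$ is then at most $\varepsilon$. Lemma C.1 gives the stated size and depth. ∎

### A.4 Proof of Proposition 4.4

Let $i_0$ be the largest $i\ge1$ with $p_i=d_i/s_i$, and put $i_0=0$ if there is none. By (1), each level $i>i_0$ can be assigned one of three roles:

- *copying*, with $p_i=p_{i-1}$;
- *routing*, with $\kappa_i=1$ and $p_i=(d_i+p_{i-1})/s_i$;
- *averaging*, with $p_{i-1}<\min\{d_i,2\}$ and $p_i=2d_i/(d_i+2-p_{i-1})$.

If $i_0=0$, then level 1 is an averaging level.

**Step 1: Index sets and amplitudes.** Let $1/t$ be a large integer, and let $\approx$ denote equality up to powers of $\log(1/t)$. We define finite sets $\mathcal A_i$ and amplitudes $r_i$, and write $m_i=|\mathcal A_{i_0}|\cdots|\mathcal A_i|$.

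If $i_0\ge1$, take $\mathcal A_{i_0}=\{t,2t,\dots,1\}^{d_{i_0}}$ and $r_{i_0}=t^{s_{i_0}}$. If $i_0=0$, take a singleton and $r_0=t$. For $i>i_0$, abbreviate $r=r_{i-1}$, $d=d_i$ and $s=s_i$, and use the following values.

| Role | $T$, the size of $\mathcal A_i$ | $r_i$ |
|---|---|---|
| copying | $1$ | $r$ |
| routing | $\lceil r^{-d}\rceil$ | $\frac12(r/\log(4T))^s$ |
| averaging | $\lceil r^{-d}/m_{i-1}\rceil$ | $r/(4\sqrt T)$ |

Induction shows that $r_i\approx t^{\theta_i}$ for constants $\theta_i>0$, and that

$$
m_i\approx r_i^{-p_i}. \tag{8}
$$

For routing, this follows from $m_i\approx r^{-d-p_{i-1}}$. For averaging, $p_{i-1}<d$ implies $r^{-d}\le m_i\le2r^{-d}$ for small $t$, and $r_i\approx r^{(2+d-p_{i-1})/2}$. In particular, all $|\mathcal A_i|\le t^{-c_1}$ for a constant $c_1$.

Fix an integer $e\ge1$ and an odd prime $Q\asymp t^{-c_1/e}$ with $Q^e\ge t^{-c_1}$. For $i>i_0$, define a family $\Sigma_i$ of *switches* $\sigma:\mathcal A_i\to\{-1,0,1\}$. It consists of the zero function for copying, of the indicators of single points for routing, and of the family in Lemma B.4 for averaging. Each family has size polynomial in $1/t$.

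Let $\mathcal X=\mathcal A_{i_0}\times\dots\times\mathcal A_\ell$. We will specify the input coordinates as functions on $\mathcal X$ and let $\mathcal M$ be their joint range. Functions on $\mathcal M$ are identified with their pullbacks to $\mathcal X$. We prove the following statement by induction.

> $(P_i)$ Fix any $\sigma_{i+1}\in\Sigma_{i+1},\dots,\sigma_\ell\in\Sigma_\ell$. Every function $\mathcal X\to[-r_i,r_i]$ that depends on $a$ only through $(a_{i_0},\dots,a_i)$ and $\omega=(\sigma_{i+1}(a_{i+1}),\dots,\sigma_\ell(a_\ell))$ belongs to $\mathcal G_i(\mathcal M)$.

For large $C$, the identity in one variable is an admissible component at every level, so $\mathcal G_{i-1}\subset\mathcal G_i$. This handles the copying levels.

**Step 2: The base.** If $i_0\ge1$, take as input coordinates the entries of $a_{i_0}$ and all $t\sigma(a_i)$ with $i>i_0$ and $\sigma\in\Sigma_i$. For fixed switches, the relevant coordinates range over a subset of

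$$
\{t,2t,\dots,1\}^{d_{i_0}}\times\{-t,0,t\}^{\ell-i_0}.
$$

This subset is $t$-separated and $(d_{i_0},C)$-dimensional. Smooth bumps of radius $t/3$ interpolate arbitrary values bounded by $t^{s_{i_0}}$, and their sum has bounded Hölder norm because the supports are separated. This proves $(P_{i_0})$.

If $i_0=0$, take as input coordinates all functions $t\,u(\sigma_1(a_1),\dots,\sigma_\ell(a_\ell))$, with $\sigma_i\in\Sigma_i$ and $u:\{-1,0,1\}^\ell\to\{\pm1\}$. Every function in $(P_0)$ is a convex combination of input coordinates with the same switches. This weaker property suffices in Step 3.

**Step 3: Averaging.** Let $f$ be a function as in $(P_i)$, and write $a_{<i}=(a_{i_0},\dots,a_{i-1})$. Apply Lemma B.4 for each value of $(a_{<i},\omega)$. It gives

$$
f(a)=\frac1{|\Sigma_i|}\sum_{\sigma\in\Sigma_i}h_\sigma(a),\qquad h_\sigma(a)=u_\sigma(a_{<i},\omega)\,\sigma(a_i),\qquad|u_\sigma|\le r.
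$$

By $(P_{i-1})$, each $h_\sigma$ lies in $\mathcal G_{i-1}$. The joint range of these features has diameter at most $2r$ and at most $3^\ell m_i\lesssim r^{-d}$ points, so it is $(d,C)$-dimensional. Averages belong to $\mathcal H^0_s(3)$. This proves $(P_i)$.

If $i=1$ and $i_0=0$, let the component instead read all input coordinates with the given $\sigma_2,\dots,\sigma_\ell$. Their joint range satisfies the same two bounds, and $f$ is a convex combination of them.

**Step 4: Routing.** Let $g$ be the function of Lemma B.3, with coordinates indexed by $\mathcal A_i$. Given $f$ as in $(P_i)$, choose $u_j(a_{<i},\omega)\in[-r,r]$ such that $g(u_j(a_{<i},\omega)e_j)=f(a)$ whenever $a_i=j$. Put

$$
h_j(a)=u_j(a_{<i},\omega)\,\mathbf 1\{a_i=j\}.
$$

Then $h_j\in\mathcal G_{i-1}$ by $(P_{i-1})$, and $f=g\circ h$. The range of $h$ has diameter at most $2r$ and lies on $T$ segments of length $2r$. At any scale $\eta<2r$, its covering number is $\lesssim Tr/\eta\lesssim\eta^{-d}$, since $d\ge1$. This proves $(P_i)$.

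**Step 5: Conclusion.** By $(P_\ell)$, every function $\mathcal X\to[-r_\ell,r_\ell]$ belongs to the model. In particular, the inputs separate the points of $\mathcal X$, so $|\mathcal M|=m_\ell$. Given $m$, choose $t$ small with $m\le m_\ell\le m(2+\log m)^c$, and keep $m$ of the points. Passing to a subset changes the covering constants by a factor of at most $2^{d_i}$. The first claim now follows from (8).

For the second claim, let $v(a_i)\in\{0,\dots,Q-1\}^{4e}$ be the injective encoding in Lemma B.4, now used for every $i>i_0$. Represent $a$ by the vector $x(a)$ consisting of $a_{i_0}$ (if $i_0\ge1$), all $v(a_i)/Q$, and all $\|v(a_i)\|_2^2/(4eQ^2)$. Its dimension $D_0$ does not depend on $t$.

An averaging switch is a function of an integer $\langle j,v(a_i)\rangle$. A routing switch is a function of an integer $\|v(a_i)\|_2^2-2\langle v(j),v(a_i)\rangle$. After division by $12eQ^2$, both are linear forms in $x(a)$ with $\ell_1$-norm at most one, and their distinct values are $(12eQ^2)^{-1}$-separated.

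Each input coordinate of Step 2 is either an entry of $a_{i_0}$ or a function of at most $\ell$ switches that is bounded by $t$. In the latter case, interpolation by bumps represents it as $\chi(Ax(a))$, where $\chi$ has $s_0$-Hölder norm $\lesssim tQ^{2s_0}$. This is bounded once $e\ge2c_1s_0$. ∎

## Appendix B. Auxiliary results

### B.1 A search tree for the sup-norm

The argument is a variant of that of Indyk (2001).

**Lemma B.1.** *Let $Z$ be a family of $m$ points in $\mathbb R^J$, and put $b=\lceil\log_2(m+1)\rceil$. There is a binary tree with at most $2m$ leaves and the following properties. The root stores $Z$. An inner node labelled $(j,\theta)$ passes its points with $z_j\le\theta+1$ to the left child and those with $z_j\ge\theta-1$ to the right child. Each leaf stores a nonempty family of diameter at most $6b^2$.*

*Proof.* Suppose that a node stores $n$ points whose $j$th coordinates have minimum $a$ and maximum $a'>a+6b^2$. One of the sets $\{z_j\le a+3b^2\}$ and $\{z_j\ge a'-3b^2\}$ contains at most $n/2$ points. By symmetry, assume that it is the first.

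Let $n_i$ count the points with $z_j\le a+3i$. Since $1\le n_0\le n_{b^2}\le n/2<2^b$, some $i<b^2$ satisfies $n_{i+1}\le2^{1/b}n_i$. Split at $\theta=a+3i+3/2$. Both children are nonempty and smaller than the parent, with sizes at most $n_{i+1}$ and $n-n_i$. Moreover,

$$
n_{i+1}^{1+1/b}+(n-n_i)^{1+1/b}\le2^{1/b}n_i(n/2)^{1/b}+(n-n_i)n^{1/b}=n^{1+1/b}.
$$

By induction, the number of leaves is at most $m^{1+1/b}\le2m$. ∎

**Lemma B.2.** *Let $Y\subset\mathbb R^S$ have a $\tau$-net of size $m$, let $\Lambda\ge1$, and define $b$ as above. There is a set $J_0\subset S$ with $|J_0|\le2m$ for which (3) holds with $\Lambda_1=6b^2(\Lambda+1)+2$.*

*Proof.* Divide all coordinates by $(\Lambda+1)\tau$, apply Lemma B.1 to the net, and let $J_0$ be the set of queried coordinates. Given $y,z$ as in (3), send $y$ down the tree by comparing its coordinates with the thresholds. The net points nearest to $y$ and to $z$ both differ from $y$ by at most 1 on $J_0$, in the rescaled coordinates. Both are therefore stored at the leaf reached by $y$, and the triangle inequality gives the claim. ∎

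### B.2 Smooth routing

**Lemma B.3.** *Let $T\in\mathbb N$, $r\in(0,1]$, $s>0$ and $\tau=r/\log(4T)$. There is a function $g\in\mathcal H^1_s(C_s)$ on $[-1,1]^T$, with $C_s$ depending only on $s$, that attains every value in $[-\tau^s/2,\tau^s/2]$ on each segment $\{ue_j:|u|\le r\}$.*

*Proof.* Put $U(y)=\sum_j\sinh y_j$, $V(y)=\sum_j\cosh y_j$, $G=U/V$ and $g(y)=\tau^sG(y/\tau)$. For each $i\ge0$, both $\sum_{|\alpha|=i}|\partial^\alpha U|$ and $\sum_{|\alpha|=i}|\partial^\alpha V|$ are at most $V$. Leibniz's rule for $U=GV$ shows that $S_i=\sum_{|\alpha|=i}|\partial^\alpha G|$ satisfies

$$
S_i\le1+2^i\sum_{i'<i}S_{i'}.
$$

Thus each $S_i$ is bounded on $\mathbb R^T$, independently of $T$. The bounds on $S_k$ and $S_{k+1}$ give

$$
\sum_{|\alpha|=k}|\partial^\alpha G(y)-\partial^\alpha G(z)|\lesssim\min\{1,\|y-z\|\}\le\|y-z\|^\gamma .
$$

Since $\tau\le1$, it follows that $g\in\mathcal H^1_s(C_s)$. Finally, $G(ue_j)=\sinh u/(\cosh u+T-1)$ is odd and continuous in $u$, and it is at least $1/2$ at $u=\log(4T)$. ∎

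### B.3 Averages of sign patterns

The next lemma combines the standard construction of four-wise independent variables with the fourth moment method (Berger, 1997).

**Lemma B.4.** *Let $Q$ be an odd prime and $|\mathcal A|=T\le Q^e$. There are an injection $v:\mathcal A\to\mathbb F_Q^{4e}$ and a map $\psi:\mathbb F_Q\to\{-1,0,1\}$ such that the family $\sigma_j(a)=\psi(\langle j,v(a)\rangle)$, $j\in\mathbb F_Q^{4e}$, has the following property. Every function on $\mathcal A$ bounded by $1/(4\sqrt T)$ equals $Q^{-4e}\sum_ju_j\sigma_j$ for some $u_j\in[-1,1]$.*

*Proof.* Embed $\mathcal A$ in $\mathbb F_{Q^e}$, and put $v(a)=(1,a,a^2,a^3)\in\mathbb F_{Q^e}^4\cong\mathbb F_Q^{4e}$. Any four of these vectors are linearly independent. Let $\psi$ be odd and vanish only at 0. For uniform $j$, the variables $\sigma_j(a)$ are centered and four-wise independent, with variance at least $2/3$.

For a Euclidean unit vector $z\in\mathbb R^{\mathcal A}$, the sum $X=\sum_az_a\sigma_j(a)$ satisfies $\mathbb EX^2\ge2/3$ and $\mathbb EX^4\le3$. Hölder's inequality gives

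$$
\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge1/4 .
$$

The left side is the support function at $z$ of the compact convex set $\{Q^{-4e}\sum_ju_j\sigma_j:|u_j|\le1\}$. This set therefore contains the Euclidean ball of radius $1/4$, and with it every function bounded by $1/(4\sqrt T)$. ∎

## Appendix C. Useful results from other papers

**Lemma C.1 (Yarotsky, 2017, Proposition 3, iterated; Batcher, 1968).** *For fixed $k$, the product of $k$ numbers in $[-1,1]$ can be approximated uniformly to accuracy $\varepsilon$ by a ReLU network of size and depth $O(\log(2/\varepsilon))$ with bounded parameters. A list of $m\ge2$ numbers can be sorted by $O(\log^2m)$ layers of disjoint comparisons. Its median is therefore computed by a ReLU network of size $O(m\log^2m)$ and depth $O(\log^2m)$ with bounded parameters.*

**Lemma C.2 (cf. Schmidt-Hieber, 2020, Lemma 5).** *For $W,L,B\ge1$ and $t\in(0,1]$, in the sup-norm on $[-1,1]^D$,*

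$$
\log\mathcal N(t,\mathcal F(W,L,B))\lesssim WL\log(2WLB)+W\log(2D/t).
$$

To obtain this form, delete unused neurons so that each hidden layer has at most $W$ of them. There are then $(2WLD)^{O(W)}$ sparsity patterns. For each pattern, the network is $(2WLB)^{O(L)}$-Lipschitz in its parameters.

**Lemma C.3 (Schmidt-Hieber, 2020, Lemma 4).** *In the regression model of Section 5, suppose that $f_0$ and all members of $\mathcal F$ are bounded by 1. A least squares estimator over $\mathcal F$ satisfies, with a universal constant,*

$$
\mathbb E\|\hat f-f_0\|_{L^2(P)}^2\lesssim\inf_{\phi\in\mathcal F}\|\phi-f_0\|_{L^2(P)}^2+\frac{1+\log\mathcal N(1/n,\mathcal F)}{n}.
$$

**Lemma C.4 (Tsybakov, 2009, Lemma 2.9 and Theorem 2.12).** *For $m\ge8$, the cube $\{\pm1\}^m$ contains at least $2^{m/8}$ points at mutual Hamming distance at least $m/8$. For any $m$, suppose that distributions indexed by $\{\pm1\}^m$ have Kullback–Leibler divergence at most $1/2$ between neighbors. Then every estimator of the index has worst-case expected Hamming loss at least $m/4$.*
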